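# Turning Any Normalizing Flow into an Accurate Generative Classifier without Changing Its Density

Claude

*Autonomous unpublished manuscript*

## Abstract

A normalizing flow with one latent Gaussian per class can classify by Bayes' rule. In practice its accuracy comes at a cost in likelihood, and the IB-INN of Ardizzone et al. has a parameter that balances the two. We ask whether this trade-off is a property of the model class, and prove that, relative to an ordinary flow, it is not. Take any flow with a standard Gaussian latent, however poorly it fits the data, and any $K$-class classifier with a margin. We append six invertible layers so that the resulting generative classifier has *exactly* the same density and reproduces the confident decisions of the classifier up to an error $\epsilon$. The layers evaluate the classifier $\mathrm{poly}(K/\epsilon)$ times and have polynomial Lipschitz constants. A second construction has Lipschitz constants independent of the dimension. It follows that, for any noise-augmented data distribution, near-Bayes accuracy is available at no cost in likelihood. We also show where a trade-off does exist: if the baseline uses distant latent modes for structure unrelated to the labels, every well-conditioned accurate model can be forced to lose a constant number of bits per dimension.

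## 1 Introduction

A generative classifier (GC) models the distribution of an input $X\in\mathbb R^d$ within each of $K$ classes and predicts the label $Y$ by Bayes' rule. The IB-INN of Ardizzone et al. (2020) does this with one invertible neural network (INN) $g$ and a latent Gaussian mixture model (GMM):
$$q(x,y)=a_y\,\mathcal N\big(g(x);\mu_y,\mathbb I\big)\,|\det Dg(x)|. \tag{1}$$
It is trained with the Information Bottleneck loss $\mathcal L_X-\beta\mathcal L_Y$, where $\mathcal L_X=-\mathbb E\log q(X)$ and $\mathcal L_Y=\mathbb E\log q(Y\mid X)$. A single model then provides likelihoods, class-conditional samples and decisions. The difficulty is that the same map must both normalize the data and make the classes linearly separable.

Experiments suggest that these two tasks conflict. On CIFAR-10, Ardizzone et al. report 4.81 bits/dim and 61.75% error for class-conditional maximum likelihood. Their preferred $\beta$ gives 10.27% error at 5.25 bits/dim. The model thus gives up more than 1300 bits per image to predict a label worth 3.3 bits. Fetaya et al. (2020) concluded from similar observations that likelihood-based modeling and robust classification may be fundamentally in conflict.

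Universal approximation does not settle this, because actual flows are far from the true density and have limited size and conditioning. The relevant question is a comparative one. *Given a flow and a discriminative classifier, is there a model of the form (1), of comparable complexity, that is as good as both?*

We answer this question positively. Our contributions are as follows.

- Any flow with a standard Gaussian latent can be converted into a model (1) with the same density and the decisions of a given classifier (Theorem 1). The conversion has polynomial cost, or alternatively dimension-free conditioning. It does not depend on the data distribution.
- The classifiers obtainable with a Lipschitz conversion are, up to polynomial factors, those with a margin (Proposition 1). With input noise, they approach the Bayes error for arbitrary data (Proposition 2). Reproducing a full posterior costs a number of nats independent of $d$ (Proposition 3).
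- We prove two lower bounds. A black-box conversion with few classifier calls has condition number at least of order $\sqrt d$ (Proposition 4). Against a baseline with distant latent modes, accuracy can cost order $d$ nats (Proposition 5).

## 2 Related Work

**Generative classification:** The balance between generative and discriminative training was analyzed for simple parametric families by Ng and Jordan (2002) and Bouchard and Triggs (2004). Models of the form (1) were studied by Fetaya et al. (2020), Izmailov et al. (2020) and Ardizzone et al. (2020). Trade-offs continue to be reported for flow matching with class-structured latents (Alsirhni et al., 2026). Hybrid models (Nalisnick et al., 2019) attach a predictor to the features of a flow. An unrestricted predictor avoids the question, but such a model does not generate from a chosen class in one pass.

**Expressivity of flows:** Teshima et al. (2020), Koehler et al. (2021) and Draxler et al. (2024) approximate one map or one distribution. Wang and Zhang (2022) study measurable maps that transport several distributions at once. It is classical that a measure-preserving map of latent space leaves the density unchanged (Hyvärinen and Pajunen, 1999), and Morel et al. (2023) use this freedom to reduce transport cost. Approximation of measure-preserving maps by diffeomorphisms (Brenier and Gangbo, 2003) is the qualitative precedent for Theorem 1. To our knowledge, no earlier result realizes a given classifier at unchanged density with polynomial cost or dimension-free conditioning. A nonlinear map is needed even for very regular classifiers, since noise-stable sets can be nearly uncorrelated with every half-space (Mossel and Neeman, 2016).

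**Tools:** Our planar twist is a device of the Anosov–Katok method, as used by Fayad and Saprykina (2005). Koehler et al. (2021) use low-order digits as storage. Coupling layers based on mixture distribution functions are due to Ho et al. (2019). Lemma 3 is a parametric form of a one-dimensional argument of Bobkov (2010). Lemma 4 uses the heat-flow map of Kim and Milman (2012), and adapts estimates for bounded perturbations (Neeman, 2022) and log-Lipschitz perturbations (Fathi et al., 2024; Brigati and Pedrotti, 2024). Proposition 2 uses randomized smoothing (Cohen et al., 2019). Proposition 5 builds on the concentration obstruction for multimodal targets (Salmona et al., 2022).

## 3 Method

We write $\gamma_d$ for the standard Gaussian measure on $\mathbb R^d$ and $\Sigma_K$ for the probability simplex. A *flow* is a homeomorphism $g$ of $\mathbb R^d$ such that $g$ and $g^{-1}$ are locally Lipschitz. With latent distribution $\gamma_d$, it defines the density
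$$q_0(x)=\mathcal N(g(x);0,\mathbb I)\,|\det Dg(x)|.$$
A GMM always has the form $\nu_a=\sum_y a_y\mathcal N(\mu_y,\mathbb I)$. Its Bayes rule, with ties broken by index, is denoted $\hat y$. Throughout,
$$d\ge4,\qquad K\ge2,\qquad 0<r\le1,\qquad 0<\epsilon\le\tfrac14,\qquad A=\frac{K}{r\epsilon},$$
and $C$ denotes absolute constants. All proofs are in the appendix.

We describe the given classifier in the latent coordinates $z=g(x)$, as a map $f:\mathbb R^d\to\Sigma_K$ with $1/r$-Lipschitz coordinates. It is *confident in $y$ at $z$* if $f_y(z)=1$. For example, a network with Lipschitz logits $\ell_y$ gives such a map: clip $\ell_y-\max_{k\ne y}\ell_k$ to $[0,1]$ for $y\ge2$, and assign the remaining mass to class 1. This $f$ is confident wherever the logit margin is at least one.

### 3.1 Converting a Flow into a Generative Classifier

**Theorem 1.** *Let $f:\mathbb R^d\to\Sigma_K$ have $1/r$-Lipschitz coordinates. There are a random bi-Lipschitz homeomorphism $T$ of $\mathbb R^d$ and a $K$-component GMM $\nu_a$, with fixed means and random weights, with the following properties.*

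1. *For every realization, $T$ pushes $\gamma_d$ forward to $\nu_a$.*
2. *Let $z$ be any point with $|z|\le2\sqrt d$ at which $f$ is confident in $y$. With probability at least $1-\epsilon$, the GMM posterior of class $y$ is at least $1-\epsilon$ on the whole unit ball around $T(z)$.*

*Either of the following can be required in addition.*

*(a) **Polynomial cost.** $T$ consists of six explicit layers, evaluating $T$ or $T^{-1}$ uses at most $(K/\epsilon)^C$ evaluations of $f$, and*
$$\mathrm{Lip}(T),\ \mathrm{Lip}(T^{-1})\le\sqrt d\,A^C.$$

*(b) **Dimension-free conditioning.***
$$\mathrm{Lip}(T)\le A^C,\qquad \mathrm{Lip}(T^{-1})\le A^{C\log(K/\epsilon)}.$$

Apart from $f$, the layers in (a) use rotations, planar maps, and one-dimensional distribution functions with their inverses. They store one piecewise linear curve with at most $\sqrt d\,A^C$ knots. The restriction $|z|\le2\sqrt d$ excludes only points at more than twice the typical latent radius.

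By property 1, the model (1) with network $T\circ g$ has marginal density $q=q_0$ almost everywhere. Its bits/dim, the law of its unconditional samples and its likelihood-based outlier scores are those of the original flow. Property 2 holds at each point separately. It can therefore be averaged over any data distribution, even one almost singular to $q_0$.

The weights $a$ are set by the construction, since they must reflect the class frequencies under $q_0$. Replacing them by uniform weights preserves property 2 and costs at most $\log K$ nats at any input.

### 3.2 Outline of the Construction

**Freeing coordinates.** A Lipschitz classifier barely depends on the low-order digits of a coordinate. We expand these digits into a full Gaussian coordinate by a measure-preserving twist. Doing so twice gives coordinates $(t,\theta,n)$ in which $f$ is, with high probability, close to a function $h(n)$.

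**Writing the label.** A coupling layer replaces $t$ by a variable $s$ whose law given $n$ is a mixture of $K$ separated Gaussians with weights $h(n)$. The label can now be read from $s$. However, $n$ also still carries the label, whereas under the GMM it must be independent of $s$. If we stopped here, class-conditional sampling would draw $n$ without regard to the requested class.

**Removing the label from the other coordinates.** This is the main step. For (b), we transport the law of $n$ given $s$ to the Gaussian along the heat flow. For (a), we use $\theta$ to select one of $m$ random rotations of $n$. Averaging over $\theta$ then averages $h$ over $m$ random points of a sphere, and this average is implemented exactly by a one-dimensional transport. The sampling error is absorbed by a small change of $s$, so it can affect the decision but never the density. A final radial transport removes the dependence on $|n|$.

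### 3.3 Consequences for the IB-INN

**Accuracy and robustness.** For an arbitrary law of $(X,Y)$, put $Z=g(X)$ and $\mathrm{out}(g)=\Pr(|Z|>2\sqrt d)$. For a classifier $c$ on latent space, let $\mathrm{err}(c)=\Pr(c(Z)\neq Y)$. Let $\mathrm{err}_r(c)$ be the probability that $c$ differs from $Y$ somewhere in the open ball of radius $r$ around $Z$.

**Proposition 1.** *For every classifier $c$, there is a map $T$ with property 1 and the Lipschitz bounds of either (a) or (b) such that*
$$\mathrm{err}_{1/\mathrm{Lip}(T)}(\hat y\circ T)\le \mathrm{err}_r(c)+\mathrm{out}(g)+\epsilon .$$
*Conversely, if $Z\sim\gamma_d$ and an $L$-Lipschitz map $T$ pushes $\gamma_d$ to a $K$-component GMM, then*
$$\mathrm{err}_r(\hat y\circ T)\le \mathrm{err}(\hat y\circ T)+K^2Lr .$$

For an exact flow, the Lipschitz constant needed to reach a given accuracy is thus polynomially equivalent to the inverse margin available at that accuracy, up to an additive $O(\epsilon)+\mathrm{out}(g)$ in the error. The equivalence is uniform in $d$.

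**Arbitrary data.** IB-INNs are trained on noisy inputs $X_\sigma=X+\sigma\xi$, where $\xi\sim\gamma_d$ is independent of $(X,Y)$. This noise supplies a margin. Let $e^*(\sigma)$ be the Bayes error for predicting $Y$ from $X_\sigma$.

**Proposition 2.** *Let $g^{-1}$ be $L$-Lipschitz, $Z=g(X_\sigma)$, $\sigma>0$ and $0<\varsigma\le L$. There is a map $T$ with property 1 and the Lipschitz bounds of either (a) or (b), for $r=\epsilon\varsigma/L$, such that*
$$\mathrm{err}(\hat y\circ T)\le e^*\big(\sqrt{\sigma^2+\varsigma^2}\big)+\mathrm{out}(g)+2\epsilon .$$
*Moreover, $e^*(\sqrt{\sigma^2+\varsigma^2})\le e^*(\sigma)+\sqrt d\,\varsigma^2/\sigma^2$.*

Dimension-free conditioning therefore suffices to compete with the Bayes error at a slightly higher noise level. Polynomial conditioning suffices at the training noise level itself.

**Class-conditional generation.** Let $\zeta_0$ be the $\gamma_d$-measure of the points at which $f$ is not confident or $|z|>2\sqrt d$. Averaging property 2 over $\gamma_d$ shows that the expected total variation distance between $q(x,y)$ and $q_0(x)f_y(g(x))$ is at most $\zeta_0+2\epsilon$. The mixture components thus generate the classes that $f$ recognizes.

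**The $\mathcal L_Y$-term.** Theorem 1 reproduces decisions and makes no claim about calibration. Under its own density, the posterior of a model (1) has a law determined by the means and weights. One therefore cannot prescribe both the density and an arbitrary posterior. The price of a posterior is nevertheless independent of $d$.

**Proposition 3.** *Let $d\ge2K$ and let $f$ be as in Theorem 1. There is a random $T$, using one evaluation of $f$ and satisfying $\mathrm{Lip}(T^{\pm1})\le A^C$, for which the model (1) with network $T\circ g$, uniform weights and the first $K$ basis vectors as means satisfies*
$$\log q(x)\ge\log q_0(x)-CK\log^2(K/\epsilon)\quad\text{for almost every }x,$$
$$\mathbb E_T\big[-\log q(y\mid x)\big]\le-\log f_y(g(x))+\epsilon\quad\text{for all $y$ and all $x$ with }|g(x)|\le2\sqrt d .$$

## 4 Lower Bounds

**Black-box conversion.** The factor $\sqrt d$ in (a) cannot be removed if the classifier is accessed through few evaluations. We test this on half-spaces $c_u(z)=\mathrm{sign}\langle u,z\rangle$, with $u$ uniform on the unit sphere. A *measurement* returns $\langle u,v\rangle$ for a chosen vector $v$.

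**Proposition 4.** *Suppose that a homeomorphism $T$, depending on $u$ and an independent seed, pushes $\gamma_d$ to a two-component GMM and satisfies $\mathrm{Lip}(T)\mathrm{Lip}(T^{-1})\le\kappa$. Suppose that $T(z)$, $T^{-1}(z)$ and the pair of means can each be computed from the seed and $N$ adaptive measurements. If $\Pr(\hat y(T(Z))\ne c_u(Z))\le1/8$ for an independent $Z\sim\gamma_d$, then*
$$\kappa\ge\frac1{91}\sqrt{\frac d{4N+1}} .$$
*Construction (a) meets these conditions with $N\le C$.*

**Multimodal baselines.** Theorem 1 starts from a flow with a unimodal latent. A GMM latent can give a better likelihood by using its modes for clusters unrelated to the labels. An accurate classifier may have to give up this advantage, but no more than its order of magnitude.

**Proposition 5.** *(i) Let $q$ be the marginal of a model (1) with $|\mu_y|\le R$, and let $L\ge2$. Contract the output of $g$ by the factor $L$ along the span of the means. With latent $\gamma_d$, the resulting flow satisfies*
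$$\log q_0\ge\log q-R^2/L^2-K\log L,$$
*and Theorem 1 applies to it with $r/L$ in place of $r$.*

*(ii) Let $X=RUe_1+\xi$, with a uniform sign $U$ independent of $\xi\sim\gamma_d$, and let $Y=\mathrm{sign}(X_2)$. The law $p$ of $X$ is itself a two-component GMM. Yet every two-class model (1) with $\mathrm{Lip}(g^{-1})\le L$ and classification error $e$ satisfies*
$$\mathrm{KL}(p\,\|\,q)\ge\Big(\frac12-e-\exp(-R^2/8)\Big)\frac{R^2}{8L^2}-\log2 .$$

For fixed $K,r,\epsilon$ and a fixed, sufficiently large conditioning budget, the worst-case price of accuracy is therefore of order $R^2$ for large $R\le\sqrt d$. At $R=\sqrt d$, this is a constant number of bits per dimension.

## 5 Conclusions

Flow-based generative classifiers can match the density of any ordinary flow exactly, and the decisions of any classifier with a margin up to $\epsilon$, at polynomial cost. Invertibility and the Gaussian mixture latent therefore do not by themselves force a trade-off between likelihood and accuracy.

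These are results about representation. We have not optimized the exponents, our layers are not all affine couplings, and we do not show that gradient descent finds such models. Whether the bound on $\mathrm{Lip}(T^{-1})$ in Theorem 1(b) can be made polynomial in $K/\epsilon$ remains open.

## References

- Alsirhni, M., An, S., Li, L., Li, Q. (2026). One flow, two tasks: direct classification from class-structured flow matching. arXiv:2612.28154.
- Ardizzone, L., Mackowiak, R., Rother, C., Köthe, U. (2020). Training normalizing flows with the information bottleneck for competitive generative classification. *NeurIPS*.
- Bobkov, S. (2010). Perturbations in the Gaussian isoperimetric inequality. *J. Math. Sci.* 166.
- Bouchard, G., Triggs, B. (2004). The tradeoff between generative and discriminative classifiers. *COMPSTAT*.
- Brenier, Y., Gangbo, W. (2003). $L^p$ approximation of maps by diffeomorphisms. *Calc. Var.* 16.
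- Brigati, G., Pedrotti, F. (2024). Heat flow, log-concavity, and Lipschitz transport maps. arXiv:2404.15205.
- Cohen, J., Rosenfeld, E., Kolter, Z. (2019). Certified adversarial robustness via randomized smoothing. *ICML*.
- Draxler, F., Wahl, S., Schnörr, C., Köthe, U. (2024). On the universality of volume-preserving and coupling-based normalizing flows. *ICML*.
- Fathi, M., Mikulincer, D., Shenfeld, Y. (2024). Transportation onto log-Lipschitz perturbations. *Calc. Var.* 63.
- Fayad, B., Saprykina, M. (2005). Weak mixing disc and annulus diffeomorphisms with arbitrary Liouville rotation number on the boundary. *Ann. Sci. ENS* 38.
- Fetaya, E., Jacobsen, J.-H., Grathwohl, W., Zemel, R. (2020). Understanding the limitations of conditional generative models. *ICLR*.
- Ho, J., Chen, X., Srinivas, A., Duan, Y., Abbeel, P. (2019). Flow++. *ICML*.
- Hyvärinen, A., Pajunen, P. (1999). Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks* 12.
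- Izmailov, P., Kirichenko, P., Finzi, M., Wilson, A. (2020). Semi-supervised learning with normalizing flows. *ICML*.
- Kim, Y.-H., Milman, E. (2012). A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.* 354.
- Koehler, F., Mehta, V., Risteski, A. (2021). Representational aspects of depth and conditioning in normalizing flows. *ICML*.
- Morel, G., et al. (2023). Turning normalizing flows into Monge maps with geodesic Gaussian preserving flows. *TMLR*.
- Mossel, E., Neeman, J. (2016). Noise stability and correlation with half spaces. arXiv:1603.01799.
- Nalisnick, E., et al. (2019). Hybrid models with deep and invertible features. *ICML*.
- Neeman, J. (2022). Lipschitz changes of variables via heat flow. arXiv:2201.03403.
- Ng, A., Jordan, M. (2002). On discriminative vs. generative classifiers. *NIPS 14*.
- Salmona, A., de Bortoli, V., Delon, J., Desolneux, A. (2022). Can push-forward generative models fit multimodal distributions? *NeurIPS*.
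- Teshima, T., et al. (2020). Coupling-based invertible neural networks are universal diffeomorphism approximators. *NeurIPS*.
- Wang, R., Zhang, Z. (2022). Simultaneous optimal transport. arXiv:2201.03483.

# Appendix

## A Proofs and Derivations

### A.1 Conventions

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The function $I=\varphi\circ\Phi^{-1}$ is concave, symmetric about $1/2$, and equal to $1/\sqrt{2\pi}$ there. Hence
$$I(u)\ge\tfrac23\min(u,1-u). \tag{2}$$
Derivatives of locally Lipschitz functions are understood almost everywhere. A quantity is *moderate* if it is at most $A^C$.

We often use maps $(x,o)\mapsto(S_o(x),o)$ in which each $S_o$ is a bijection. Suppose that $\mathrm{Lip}(S_o)\le L_1$, $\mathrm{Lip}(S_o^{-1})\le L_2$, and $S_o(x)$ is $L_3$-Lipschitz in $o$. Then the map is $(1+L_1+L_3)$-Lipschitz and its inverse is $(1+L_2+L_2L_3)$-Lipschitz.

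### A.2 Freeing Coordinates

**Lemma 1.** *Let $1\le J\le d/2$ and $\alpha,\delta\in(0,1/2]$. Put $B=\sqrt{8\log(8J/\alpha)}$ and $b=\Phi(-B)$. There is a random $\gamma_d$-preserving homeomorphism $V:z\mapsto(t,n)\in\mathbb R^J\times\mathbb R^{d-J}$ with $\mathrm{Lip}(V^{\pm1})\le CJ/(b^3\delta)$ and the following property. For each $z$ with $|z|\le2\sqrt d$, with probability at least $1-\alpha$,*
$$|V^{-1}(0,n)-z|\le\delta\quad\text{and}\quad \Phi(t_i)\in[b/2,1-b/2]\ \text{ for all }i. \tag{3}$$
*For such $z$, also $|n|\le2\sqrt d+\sqrt{2J}(B+1)$ always, and $\mathbb E|t|\le\sqrt J(B+4)$.*

Note that $\varphi(B+1)\le b\le e^{-B^2/2}$, so $1/b\le C(J/\alpha)^8$ and $b\le(\alpha/8J)^4$.

*Proof.* We begin with a twist of $[-1,1]^2$. Describe a point by its maximum norm $\rho$ and its normalized counterclockwise arclength $\vartheta\in\mathbb R/\mathbb Z$ along the square of radius $\rho$. Set
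$$(\rho,\vartheta)\mapsto\Big(\rho,\ \vartheta+\tfrac14\min\{1,(1-\rho)/b\}\Big).$$
The area element is $8\rho\,d\rho\,d\vartheta$, and the Euclidean metric is comparable to $d\rho^2+\rho^2d\vartheta^2$. The twist therefore preserves area, and it and its inverse are $C/b$-Lipschitz. It fixes the boundary. For $\rho\le1-b$, it is the quarter turn $(x_1,x_2)\mapsto(-x_2,x_1)$.

Take a uniformly shifted grid on the line with mesh $\ell=b\delta/(2J)$. For each grid interval $G\subset[b/2,1-b/2]$, identify the rectangle $[b/2,1-b/2]\times G$ affinely with $[-1,1]^2$ and apply the twist. Use the identity on the rest of $(0,1)^2$.

Conjugating by $\Phi\times\Phi$ gives a $\gamma_2$-preserving homeomorphism $W$ of the plane. By (2), $\Phi^{-1}$ is $3/b$-Lipschitz on $[b/2,1-b/2]$. Hence $\mathrm{Lip}(W^{\pm1})\le C/(b^2\ell)$. Since $\Phi(-B-1)\le b/2$, the map $W$ is the identity outside $[-B-1,B+1]^2$.

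Consider a point of $[-B,B]^2$. Its image under $\Phi\times\Phi$ lies in one of the rectangles. Its normalized coordinates there satisfy $|x_1|\le(1-2b)/(1-b)\le1-b$, and $x_2$ is uniform on $[-1,1]$. With probability $1-b$, it therefore undergoes the quarter turn.

On that event, setting the first output of $W$ to zero replaces $(-x_2,x_1)$ by $(0,x_1)$, whose preimage is $(x_1,0)$. In the original coordinates, this preimage is within $(\ell/2)(3/b)\le\delta/J$ of the point. The first output itself lies in $\Phi^{-1}([b/2,1-b/2])$.

To define $V$, apply an independent Haar rotation $Q$, and then apply $W$ to each of the first $J$ pairs of coordinates. Let $t$ collect the first outputs of these pairs and $n$ all other coordinates.

Each coordinate of $Qz$ is sub-Gaussian with variance proxy $|z|^2/d\le4$. So the first $2J$ coordinates lie in $[-B,B]$ except with probability $4Je^{-B^2/8}=\alpha/2$. Since $Jb\le\alpha/2$, this proves (3).

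Finally, $W$ only moves points within $[-B-1,B+1]^2$. This gives the bound on $|n|$, and also $\mathbb E|t|\le\sqrt{8J}+\sqrt J(B+1)\le\sqrt J(B+4)$. ∎

### A.3 Coupling and Transport Layers

Fix $0<\eta\le e^{-2}$ and put $D=\sqrt{32\log(1/\eta)}\ge8$. A *weight function* is a Lipschitz map $H:\mathbb R^{d-1}\to\Sigma_K$ whose coordinates are all at least $\eta$. Define
$$\nu_H(ds,do)=\sum_yH_y(o)\,\varphi(s-yD)\,ds\,\gamma_{d-1}(do),\qquad G_a(s)=\sum_ya_y\Phi(s-yD).$$
For constant $H=a$, this measure is the GMM $\nu_a$ with means $\mu_y=yDe_1$.

If the weight functions $H,H'$ have $\lambda$-Lipschitz coordinates, then
$$k=\frac{d\nu_H}{d\nu_{H'}}\quad\text{satisfies}\quad\eta\le k\le\frac1\eta,\qquad\mathrm{Lip}(\log k)\le\frac{2\lambda}\eta+KD. \tag{4}$$
Indeed, $H_y/H'_y\in[\eta,1/\eta]$ and $|\nabla H_y|\le(\lambda/\eta)H_y$, and likewise for $H'$. Also, $k$ is smooth in $s$, and $\partial_s\log k$ is a difference of two averages of the numbers $yD$.

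**Lemma 2.** *Let $H$ be a weight function with $\lambda$-Lipschitz coordinates. The map*
$$M_H(t,o)=\big(G_{H(o)}^{-1}(\Phi(t)),\,o\big)$$
*pushes $\gamma_d$ to $\nu_H$ and satisfies $\mathrm{Lip}(M_H^{\pm1})\le C(1+\lambda)\eta^{-6}$. Its first output $s$ satisfies, for each $y$,*
$$|\Phi(s-yD)-\Phi(t)|\le1-H_y(o). \tag{5}$$

*Proof.* The push-forward claim and (5) follow from $G_{H(o)}(s)=\Phi(t)$.

Write $G=G_{H(o)}(s)$, so that $\partial_st=G'/I(G)$. By concavity, $G'=\sum_yH_yI(\Phi(s-yD))\le I(G)$.

If $s\le D$, then $G\le\Phi(s-D)\le1/2$, and so $G'\ge\eta I(\Phi(s-D))\ge\eta I(G)$. The case $s\ge KD$ is symmetric. In between, some mean is within $D/2$ of $s$, and $G'\ge\eta\varphi(D/2)\ge\eta^5I(G)$. Thus $\eta^5\le\partial_st\le1$.

Apply $|\nabla H_y|\le(\lambda/\eta)H_y$ to the sums defining $G$ and $1-G$. This gives $|\nabla_oG|\le(\lambda/\eta)\min(G,1-G)$. By (2), $|\nabla_ot|\le2\lambda/\eta$. The Lipschitz bounds now follow from A.1. ∎

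**Lemma 3.** *Let $\pi$ be $\gamma_1$, or the law of the norm of a standard Gaussian vector. Let $k(x,o)\in[\eta,1/\eta]$ be a continuous probability density with respect to $\pi$ for each $o$, with $\log k$ being $\lambda$-Lipschitz in $o$. The increasing map $S_o$ that pushes $k(\cdot,o)\pi$ to $\pi$ has derivative in $[\eta^2,\eta^{-2}]$ and is $2\lambda$-Lipschitz in $o$.*

*Proof.* Let $\Pi$ be the distribution function of $\pi$ and put $I_\pi=\Pi'\circ\Pi^{-1}$. This function is concave because $\pi$ is log-concave. It is at least $I$, by the Gaussian isoperimetric inequality applied to balls.

Put $u=\Pi(x)$ and $u'=\int_{-\infty}^xk\,d\pi$. Then $S_o(x)=\Pi^{-1}(u')$ and $S_o'=k\,I_\pi(u)/I_\pi(u')$. Both $u'/u$ and $(1-u')/(1-u)$ lie in $[\eta,1/\eta]$. For $u_1\le u_2$, concavity and nonnegativity give
$$\frac{u_1}{u_2}\le\frac{I_\pi(u_1)}{I_\pi(u_2)}\le\frac{1-u_1}{1-u_2}.$$
So $I_\pi(u)/I_\pi(u')\in[\eta,1/\eta]$, which proves the first claim. For the second, combine $|\nabla_ou'|\le\lambda\min(u',1-u')$ with (2). ∎

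**Lemma 4.** *Let $k:\mathbb R\times\mathbb R^j\to[\eta,1/\eta]$ be smooth in its first argument $s$. Assume that $\mathrm{Lip}(\log k)\le\lambda$, with $\lambda\geq 1$, and that $\int k(s,\cdot)\,d\gamma_j=1$ for all $s$. Put $\Lambda=4\log(\sqrt2/\eta^2)$. There are homeomorphisms $S_s$ of $\mathbb R^j$ that push $k(s,\cdot)\gamma_j$ to $\gamma_j$ and satisfy*
$$\mathrm{Lip}(S_s)\le5\lambda\sqrt\Lambda,\qquad\mathrm{Lip}(S_s^{-1})\le5(\lambda\sqrt\Lambda)^\Lambda,\qquad|S_s(n)-S_{s'}(n)|\le8\lambda^2\Lambda|s-s'|.$$

*Proof.* For $\xi\sim\gamma_j$ and $\tau>0$, set
$$k_\tau(s,n)=\mathbb E\,k\big(s,e^{-\tau}n+\sqrt{1-e^{-2\tau}}\,\xi\big),\qquad\omega=(e^{2\tau}-1)^{-1/2}.$$
A tilde denotes expectation under the law of $\xi$ reweighted by the integrand. This law has density at most $\eta^{-2}$ with respect to $\gamma_j$. For each unit vector $v$, Jensen's inequality gives
$$\tilde{\mathbb E}\langle v,\xi\rangle^2\le4\log\tilde{\mathbb E}\,e^{\langle v,\xi\rangle^2/4}\le\Lambda .$$
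With $\nabla=\nabla_n$, differentiation and Gaussian integration by parts give
$$\nabla\log k_\tau=e^{-\tau}\,\tilde{\mathbb E}\nabla\log k=\omega\,\tilde{\mathbb E}\xi,$$
$$\nabla^2\log k_\tau=\omega^2\big(\widetilde{\mathrm{Cov}}(\xi)-\mathbb I\big)=\omega e^{-\tau}\,\widetilde{\mathrm{Cov}}(\xi,\nabla\log k),$$
$$\partial_s\nabla\log k_\tau=\omega\,\widetilde{\mathrm{Cov}}(\xi,\partial_s\log k).$$
Consequently $|\nabla\log k_\tau|\le\lambda e^{-\tau}$, and
$$-\omega^2\mathbb I\preceq\nabla^2\log k_\tau\preceq\Lambda\omega^2\mathbb I,\qquad\|\nabla^2\log k_\tau\|,\ |\partial_s\nabla\log k_\tau|\le\lambda\sqrt\Lambda\,\omega. \tag{6}$$

Consider the equation $\dot n=-\nabla\log k_\tau(s,n)$. Its speed and its Lipschitz constant are integrable on $(0,\infty)$. Its flow therefore exists from $\tau=0$ and converges uniformly to a map $S_s$. By the Ornstein–Uhlenbeck equation, the measures $k_\tau\gamma_j$ solve the continuity equation for this field. Since $k_\tau\to1$, the map $S_s$ pushes $k\gamma_j$ to $\gamma_j$.

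Put $\tau_0=1/(\lambda^2\Lambda)\le1/2$. Using $\omega\le(2\tau)^{-1/2}$ and $1-e^{-2\tau_0}\ge\tau_0$, we have
$$\int_0^{\tau_0}\lambda\sqrt\Lambda\,\omega\,d\tau\le\sqrt2,\qquad\int_{\tau_0}^\infty\omega^2d\tau=-\tfrac12\log(1-e^{-2\tau_0})\le\log(\lambda\sqrt\Lambda).$$
By (6) and Grönwall's inequality, over any time interval the flow expands distances by at most $e^{\sqrt2}\lambda\sqrt\Lambda$ and contracts them by at most $e^{\sqrt2}(\lambda\sqrt\Lambda)^\Lambda$. So $S_s$ is a bi-Lipschitz embedding with the stated constants. Its image is closed, and open by invariance of domain, so it is onto.

The fields for $s$ and $s'$ differ by at most $\lambda\sqrt\Lambda\,\omega|s-s'|$. Since $\int_0^\infty\omega\,d\tau=\pi/2$, the expansion bound and Grönwall's inequality give the last claim. ∎

### A.4 Proof of Theorem 1

**Common part.** Apply Lemma 1 with $J=2$ and $\alpha=\epsilon/2$, which determine $B$ and $b$, and with $\delta=rb/16$. Write $V(z)=(t,\theta,n)$, where $t,\theta\in\mathbb R$. Set
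$$\eta=\frac b{16K},\qquad h_y(n)=(1-K\eta)\,f_y\big(V^{-1}(0,0,n)\big)+\eta .$$
Then $b\le\epsilon/4$ and $1/\eta\le(K/\epsilon)^C$. The Lipschitz constants of $V^{\pm1}$ and $h$ are moderate. We regard functions of $n$ as weight functions of $o=(\theta,n)$.

Fix $z$ and $y$ as in property 2. On the event (3), which has probability at least $1-\epsilon/2$,
$$h_y(n)\ge1-K\eta-\delta/r=1-b/8.$$
By (5), any coupling layer $M_H$ that uses the weights $h(n)$ at this point produces an $s$ with
$$\Phi(s-yD)\in[3b/8,\,1-3b/8]. \tag{7}$$

For property 2, it suffices that the first coordinate $s^*$ of $T(z)$ satisfies
$$\Phi(s^*-yD)\in[b/4,\,1-b/4]. \tag{8}$$
Indeed, (8) gives $|s^*-yD|\le\sqrt{2\log(4/b)}\le D/4$. On the unit ball around $T(z)$, the first coordinate is then within $3D/8$ of $yD$, and at least $5D/8$ from the other means. For any weights with $a_y\ge\eta$, the posterior odds against $y$ are at most $\eta^{-1}e^{-D^2/8}=\eta^3\le\epsilon$.

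**Construction (b).** Let $a=\int h\,d\gamma_{d-2}$. The measures $\nu_h$ and $\nu_a$ give $s$ the same law, and under both, $\theta$ is an independent standard Gaussian. Under $\nu_h$, the law of $n$ given $s$ has density $k=d\nu_h/d\nu_a$ with respect to $\gamma_{d-2}$.

By (4), Lemma 4 applies with moderate $\lambda$ and $\Lambda\le C\log(K/\epsilon)$. The map $S(s,\theta,n)=(s,\theta,S_s(n))$ pushes $\nu_h$ to $\nu_a$. Hence $T=S\circ M_h\circ V$ has property 1 and the bounds in (b). Since $S$ does not change $s$, (7) implies (8).

**Construction (a).** Put $m=\lceil\eta^{-6}\rceil$ and $\bar\rho=2\sqrt d+2(B+1)$. Independently of $V$ and of each other, choose:

- Haar rotations $O_1,\dots,O_m\in SO(d-2)$, written as $O_j=e^{\Omega_j}$ with $\Omega_j$ skew-symmetric and $\|\Omega_j\|\le\pi$;
- a partition of $\mathbb R/\mathbb Z$ into $m$ equal arcs, with a uniform offset.

For each arc, take the trapezoidal function that vanishes outside it and equals one on its central part of relative length $1-b$. Let $w_j(\theta)$ be the value of the $j$-th such function at $\Phi(\theta)$. The $w_j$ are $2m/b$-Lipschitz, at most one is nonzero at any point, and they have equal Gaussian means. Define
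$$\bar h(n)=\frac1m\sum_jh(O_jn),\qquad H(\theta,n)=\bar h(n)+\sum_jw_j(\theta)\big(h(O_jn)-\bar h(n)\big).$$
Both are convex combinations of values of $h$, and
$$\int H(\theta,n)\,\gamma_1(d\theta)=\bar h(n). \tag{9}$$

Let $h^{\rm sph}(\rho)$ be the mean of $h$ on the sphere of radius $\rho$. Its Lipschitz constant is at most that of $h$. It therefore has a piecewise linear interpolant $h^\circ$ on $[0,\bar\rho]$ with $\ell_1$-error at most $\eta^3$ and at most $\sqrt d\,A^C$ equally spaced knots. Extend $h^\circ$ by a constant beyond $\bar\rho$, regard it as a radial function of $n$, and put $a=\int h^\circ d\gamma_{d-2}$. All of $H,\bar h,h^\circ$ are weight functions with moderate Lipschitz constants.

The map $T$ is the composition of six layers, which transport
$$\gamma_d\xrightarrow{\ 1\ }\gamma_d\xrightarrow{\ 2\ }\gamma_d\xrightarrow{\ 3\ }\nu_H\xrightarrow{\ 4\ }\nu_{\bar h}\xrightarrow{\ 5\ }\nu_{h^\circ}\xrightarrow{\ 6\ }\nu_a .$$

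1. Apply $V$.
2. Replace $n$ by $n'=\exp\big(-\psi(|n|)\sum_jw_j(\theta)\Omega_j\big)n$, where $\psi(\rho)=\min\{1,(\bar\rho+1-\rho)_+\}$. For fixed $\theta$, this rotates each sphere, so it preserves $\gamma_d$. Changing the sign gives the inverse. The exponential is 1-Lipschitz on skew-symmetric matrices, so both directions are $C\bar\rho m/b$-Lipschitz.
3. Apply $M_H$.
4. Transport $\theta$ given $(s,n')$ to $\gamma_1$ by Lemma 3. By (9), $\nu_H$ and $\nu_{\bar h}$ have the same $(s,n')$-marginal, and the conditional density is $d\nu_H/d\nu_{\bar h}$. It satisfies (4).
5. Apply $M_{h^\circ}\circ M_{\bar h}^{-1}$.
6. Transport $|n'|$ given $s$ to its Gaussian law by Lemma 3, keeping the direction fixed. The conditional density is $d\nu_{h^\circ}/d\nu_a$, which is radial and satisfies (4). The map of radii fixes zero and has derivative in $[\eta^2,\eta^{-2}]$, so its radial extension is $\eta^{-2}$-bi-Lipschitz.

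This proves property 1. Every layer except the second has moderate Lipschitz constants in both directions, which gives the bound $\sqrt d\,A^C$. Layers 3–5 leave $n'$ unchanged and share the $m$ values $h(O_jn')$. The other layers do not evaluate $f$. Thus $m\le(K/\epsilon)^C$ evaluations suffice in either direction.

It remains to prove (8). Condition on a realization of $V$ for which (3) holds, and recall that $|n|\le\bar\rho$. With probability $1-b$ over the offset, $w_j(\theta)=1$ for some $j$. In that case $n'=O_j^{-1}n$ and $H(\theta,n')=h(n)$. So (7) holds after layers 3 and 4.

Condition also on the offset and on $O_j$. The points $O_in'$ with $i\ne j$ are then independent and uniform on the sphere of radius $|n|$. Since $\|h\|_2\le1$,
$$\mathbb E\|\bar h(n')-h^\circ(n')\|_1\le\frac2m+\sqrt{\frac Km}+\eta^3\le4\sqrt K\eta^3 .$$
By Markov's inequality, this norm is at most $\eta b/8$ except with probability $32\sqrt K\eta^2/b\le b$.

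Layer 5 replaces $s$ by the solution $s^*$ of $G_{h^\circ(n')}(s^*)=G_{\bar h(n')}(s)$. All components of $G_{h^\circ(n')}$ are increasing and have weight at least $\eta$. Hence
$$\eta\,|\Phi(s^*-yD)-\Phi(s-yD)|\le|G_{h^\circ(n')}(s^*)-G_{h^\circ(n')}(s)|\le\|\bar h(n')-h^\circ(n')\|_1\le\eta b/8 .$$
With (7), this gives (8). Layer 6 does not change $s^*$. The total failure probability is at most $\epsilon/2+2b\le\epsilon$. ∎

### A.5 Proofs of Propositions 1–3

**Proposition 1.** Let $E_y$ be the set of points around which $c$ equals $y$ on the open ball of radius $r$. These sets are closed and at mutual distance at least $2r$. Put
$$f_y=\big(1-\mathrm{dist}(\cdot,E_y)/r\big)_+\quad(y\ge2),\qquad f_1=1-\sum_{y\ge2}f_y.$$
At most one summand is nonzero at any point. So $f$ maps into $\Sigma_K$, has $1/r$-Lipschitz coordinates, and is confident in $y$ on $E_y$.

Apply Theorem 1. By Fubini's theorem, for some realization $\hat y$ equals $Y$ on the unit ball around $T(Z)$, except with probability $\mathrm{err}_r(c)+\mathrm{out}(g)+\epsilon$. This proves the first claim.

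For the converse, suppose that $\hat y\circ T$ is not constant within distance $r$ of $Z$. Then $T(Z)$ is within $Lr$ of one of at most $K^2$ hyperplanes on which two classes tie. Every one-dimensional marginal of a GMM has density at most $1/\sqrt{2\pi}$. Each of these slabs therefore has mass at most $Lr$. ∎

**Proposition 2.** Let $c^*$ be a Bayes classifier at noise level $\sigma'=\sqrt{\sigma^2+\varsigma^2}$, and put $F_y(x)=\Pr(c^*(x+\varsigma\xi)\le y)$. Bounding the total variation distance between shifted Gaussians shows that $\mathrm{Lip}(F_y)\le1/(2\varsigma)$.

For $u$ uniform on $(0,1)$, define $c^u(x)=\min\{y:F_y(x)\ge u\}$. This classifier equals $y$ within distance $\epsilon\varsigma$ of $x$ whenever
$$F_{y-1}(x)+\epsilon/2<u\le F_y(x)-\epsilon/2 .$$
We have $\mathbb E[F_Y(X_\sigma)-F_{Y-1}(X_\sigma)]=1-e^*(\sigma')$. So for some $u$, the classifier $c=c^u\circ g^{-1}$ has $\mathrm{err}_r(c)\le e^*(\sigma')+\epsilon$. Now apply Proposition 1.

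Finally, $\mathrm{KL}\big(\mathcal N(0,\sigma'^2\mathbb I)\,\|\,\mathcal N(0,\sigma^2\mathbb I)\big)\le d\varsigma^4/(4\sigma^4)$. Pinsker's inequality gives the last claim. ∎

**Proposition 3.** Put $\eta=\epsilon/(6K)$. Apply Lemma 1 with $J=K$, $\delta=r\eta$ and $\alpha=\epsilon/(3\log(1/\eta))$. Define
$$h_y(n)=(1-K\eta)f_y(V^{-1}(0,n))+\eta,\qquad \zeta=\frac{\epsilon}{6\sqrt K(B+4)}.$$
Let $T$ be $V$ followed by the affine coupling $t\mapsto s=\log h(n)+\zeta t$, with the logarithm taken coordinatewise. Its Lipschitz constants are moderate.

The posterior is $\mathrm{softmax}(s)$, so $-\log q(y\mid x)\le-\log h_y(n)+2\zeta|t|$. On the event (3), $h_y(n)\ge(1-K\eta)f_y(g(x))$. Otherwise $h_y(n)\ge\eta$. Hence
$$\mathbb E_T[-\log q(y\mid x)]\le-\log f_y(g(x))-\log(1-K\eta)+\alpha\log(1/\eta)+2\zeta\,\mathbb E|t| ,$$
and each of the last three terms is at most $\epsilon/3$.

Since $V$ preserves $\gamma_d$, the change of variables formula gives
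$$\log\frac{q(x)}{q_0(x)}\ge K\log\zeta+\frac{|t|^2}2-\max_y\frac{|s-e_y|^2}2\ge K\log\zeta-\big(1+\sqrt K\log(1/\eta)\big)^2 ,$$
where we used $\zeta^2\le1/2$. The right side is at least $-CK\log^2(K/\epsilon)$. ∎

### A.6 Proofs of Propositions 4 and 5

**Proposition 4.** Let $v$ be the unit vector along the difference of the means, or $e_1$ if they coincide. Under the GMM, the $v$-coordinate determines $\hat y$ and is independent of the orthogonal coordinates. For independent $Z,\tilde Z\sim\gamma_d$, put
$$Z'=T^{-1}\Big(T(Z)+\langle v,T(\tilde Z)-T(Z)\rangle\,v\Big).$$
Given $u$ and the seed, $Z'$ has law $\gamma_d$ and receives the same predicted label as $\tilde Z$. The Gaussian Poincaré inequality gives $\mathbb E|Z-Z'|^2\le2\kappa^2$.

By the accuracy assumption, $c_u(Z')=c_u(\tilde Z)$ except with probability $1/4$. Thus $c_u(Z')\ne c_u(Z)$ with probability at least $1/4$. Since $\Pr(|\langle u,Z\rangle|\le1/8)\le1/8$,
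$$\mathbb E|\langle u,Z-Z'\rangle|\ge1/64 .$$

The vector $Z-Z'$ is computed with $4N$ measurements. Treat it as one further query, and let $P$ be the projection onto the span of all queries. Orthonormalize the queries in order, padding them to $\min(d,4N+1)$ directions. By rotation invariance, the answers are distributed as that many coordinates of a uniform unit vector. So $\mathbb E|Pu|^2\le(4N+1)/d$. The Cauchy–Schwarz inequality now gives
$$1/64\le\sqrt2\,\kappa\sqrt{(4N+1)/d}.$$

For the last claim, apply (a) with $r=\epsilon=1/100$ to a clipped affine function of $\langle u,z\rangle$ that is confident when $|\langle u,z\rangle|\ge r$. The error is at most $r+\epsilon+\Pr(|Z|>2\sqrt d)<1/8$. Each evaluation of $f$ is one measurement. By rotation invariance in the remaining coordinates, the stored curve $h^\circ$ depends on $u$ only through the first four coordinates of $Qu$. So $N=m+4$ suffices. ∎

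**Proposition 5.** (i) On the span of the means, whose dimension is at most $K$, completing the square gives
$$\log\frac{\mathcal N(z;\mu_y,\mathbb I)}{\mathcal N(z;0,L^2\mathbb I)}\le K\log L+\frac{|\mu_y|^2}{2(L^2-1)}\le K\log L+\frac{R^2}{L^2}.$$
The same bound holds for the mixture. Expressing $f$ in the contracted coordinates multiplies its Lipschitz constant by at most $L$.

(ii) For each class $y$, choose a sign $\sigma_y$ such that $\sigma_yx_1$ has a nonnegative median under $q(\cdot\mid y)$. This variable is an $L$-Lipschitz function of a unit Gaussian. By Gaussian concentration,
$$q(\sigma_yx_1\le-R/2\mid y)\le\tfrac12\exp(-R^2/8L^2).$$
Let $c(x)$ be the model's decision and put $E=\{x:\sigma_{c(x)}x_1\le-R/2\}$. Where $c(x)=y$, we have $q(x)\le2a_yq(x\mid y)$. Therefore $q(E)\le\exp(-R^2/8L^2)$.

Under the data distribution, $UX_1\ge R/2$ except with probability $\exp(-R^2/8)$. If this holds, $X\notin E$ and $c(X)=Y$, then $\sigma_Y=U$. The last event has probability $1/2$, because $U$ is independent of $Y$. Hence
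$$p(E)\ge\tfrac12-e-\exp(-R^2/8).$$
The data-processing inequality gives $\mathrm{KL}(p\|q)\ge p(E)\log(1/q(E))-\log2$, which proves the claim. ∎
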